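# Three Nodes Separate ReLU from Bounded Activation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Barceló, Geerts, Lanzinger, Pakhomenko and Van den Bussche that the message-passing language MPLang defines more numerical queries with ReLU than with eventually constant activation functions. We prove the separation in a few lines, using a graph in which the neighbourhood of one node is the disjoint union of the neighbourhoods of two others. Aggregation is exactly additive on these three nodes, so every expression with bounded activations is additive up to a constant. A single ReLU violates additivity by an arbitrarily large amount. The argument allows real coefficients and all bounded activations, including sigmoid and tanh, and it also rules out approximation with bounded error.

**Keywords:** graph neural network, activation function, numerical query, additivity

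## 1 Introduction

**Context.** Graph neural networks (GNNs) assign numbers to nodes by alternating neighbourhood sums, affine maps and activation functions. Their expressive power has been studied extensively through logic [3, 4]; see [6] for a survey. The language MPLang [5] consists of exactly these operations. Since it does not force an activation after each sum, it models GNNs that may contain linear layers.

Benedikt et al. [4] separated ReLU from eventually constant activations for GNNs without linear layers. The main theorem of Barceló et al. [1] gives a numerical separation when linear layers are present. Its witness is the query

$$Q := \mathsf{ReLU}(\Diamond\,\mathsf{red}-\Diamond\,\mathsf{blue}),$$

where $\Diamond$ sums over neighbours. The same authors later obtained a Boolean separation [2], which gives a second proof that the languages differ numerically.

**Problem studied.** Both proofs use polynomials to describe the value of every subexpression at every kind of node in a family of graphs. We ask whether the numerical separation can be proved without such a description.

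**Our results.**

- *Separation.* No expression with bounded activations and real coefficients defines $Q$, even up to bounded error (Proposition 5.2). For the step activation $\mathsf{bool}$, this gives [1, Theorem 6.8].
- *Strict containment.* Together with a short simulation, the separation shows that rational ReLU-MPLang strictly contains rational MPLang with eventually constant activations (Theorem 5.1). This is [1, Theorem 6.1], without its assumption that the two limiting values of an activation differ.

For the containment we make explicit that activations must map rationals to rationals. Appendix A shows that the containment is false without this condition, and that it is also false for $\mathsf{bool}$ with real coefficients. The separation needs neither restriction.

**Our techniques.** If $N(v)$ is the disjoint union of $N(u)$ and $N(w)$, then

$$(\Diamond e)(v)=(\Diamond e)(u)+(\Diamond e)(w),$$

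whatever $e$ computes. Likewise, $\sigma(e)$ is bounded whenever $\sigma$ is, whatever $e$ computes. We therefore never have to look inside an aggregation or an activation.

The closest precedent is in [1] itself, where three-term linear relations are used against the language *without* activations [1, Example 4.4 and Proposition 4.6]. Our graphs are blow-ups of the five-node path in that example. What we add is the observation that its relation survives bounded activations up to a constant.

**Organization of the paper.** Sections 2 and 3 give the definitions, and Section 4 gives the simulation. Section 5 contains the separation, whose proof does not use Section 4. Section 6 concludes.

## 2 Preliminaries

*Activation functions.* Let $\mathsf{ReLU}(x)=\max\{0,x\}$ and

$$\mathsf{TrReLU}(x)=\min\{1,\max\{0,x\}\}=\mathsf{ReLU}(x)-\mathsf{ReLU}(x-1).\tag{1}$$

Let $\mathsf{bool}(x)$ be $1$ for $x>0$ and $0$ otherwise. A function $\sigma:\mathbb R\to\mathbb R$ is *eventually constant* if, for some $t>0$, it is constant on $(-\infty,-t]$ and constant on $[t,\infty)$.

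*Coloured graphs.* Graphs are finite, simple and undirected, and $N(x)$ is the set of neighbours of $x$. Throughout, fix $k\ge1$. A *$k$-coloured graph* has a vector in $\{0,1\}^k$ attached to each node.

*Numerical queries.* A *numerical query* assigns a real number to each node of each $k$-coloured graph. A language *numerically contains* another if it defines all the numerical queries that the other defines. The containment is *strict* if the converse fails.

## 3 The language MPLang and GNNs

For a set $\Sigma$ of functions $\mathbb R\to\mathbb R$, the expressions of $\Sigma$-MPLang are

$$e::=1\mid P_i\mid ae\mid e+e\mid\Diamond e\mid\sigma(e)\qquad(1\le i\le k,\ a\in\mathbb R,\ \sigma\in\Sigma).$$

On a given coloured graph, write $e(x)$ for the value of $e$ at node $x$. Here $P_i(x)$ is the $i$-th entry of the vector at $x$, and

$$(\Diamond e)(x)=\sum_{y\in N(x)}e(y).$$

All other operations act pointwise. An expression is *rational* if every coefficient $a$ in it is rational.

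For $k\ge2$, red and blue nodes carry the first and second unit vector, and we put $\mathsf{red}=P_1$ and $\mathsf{blue}=P_2$. For $k=1$, they carry $1$ and $0$, and we put $\mathsf{red}=P_1$ and $\mathsf{blue}=1-P_1$. In both cases $Q$ is a rational ReLU-MPLang expression.

*GNNs.* A $\Sigma$-GNN is a finite sequence of layers with one-dimensional final output. Each layer replaces the vector $\gamma(x)$ at every node $x$ by

$$\sigma\Bigl(W_1\gamma(x)+W_2\sum_{y\in N(x)}\gamma(y)+b\Bigr),$$

where $\sigma\in\Sigma$ acts coordinatewise. Writing out the coordinates turns a $(\Sigma\cup\{\mathsf{id}\})$-GNN into a $\Sigma$-MPLang expression. We allow a ReLU-GNN to end with a linear output layer, so that it can return negative values.

## 4 Eventually Constant Activation Functions

The following simulation is the finite-grid argument of [1, Theorem 5.5], written as one telescoping sum.

**Lemma 4.1.** *Let $\Sigma$ be a set of eventually constant functions that map $\mathbb Q$ into $\mathbb Q$. Then rational TrReLU-MPLang numerically contains rational $\Sigma$-MPLang.*

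*Proof.* Every rational TrReLU-MPLang expression $f$ has a *denominator*, that is, an integer $D\ge1$ such that $Df$ is integer-valued on all coloured graphs. Indeed, $1$ and $P_i$ have denominator $1$, both $\Diamond$ and $\mathsf{TrReLU}$ preserve denominators, and for sums and rational multiples we multiply denominators.

Translating from the inside out, it suffices to rewrite $\sigma(f)$ for such an $f$ and $\sigma\in\Sigma$. Choose an integer $m\ge1$ such that $\sigma$ is constant on $(-\infty,-m/D]$ and on $[m/D,\infty)$. Put $s_j=\sigma(j/D)\in\mathbb Q$. We claim that

$$\sigma(f)=s_{-m}+\sum_{j=-m}^{m-1}(s_{j+1}-s_j)\,\mathsf{TrReLU}(Df-j).$$

At a node where $Df$ equals the integer $t$, the factor $\mathsf{TrReLU}(t-j)$ is $1$ for $j<t$ and $0$ otherwise. The right-hand side thus telescopes to $s_{\max\{-m,\min\{t,m\}\}}=s_t$, as required. ∎

## 5 Beyond Bounded Activation Functions

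We now prove the main theorem of [1].

**Theorem 5.1.** *Let $\Sigma$ be a set of eventually constant functions that map $\mathbb Q$ into $\mathbb Q$. On $k$-coloured graphs, rational ReLU-MPLang numerically contains rational $\Sigma$-MPLang, and the containment is strict.*

Strictness comes from the following separation.

**Proposition 5.2.** *Let $\Sigma$ be any set of bounded functions, and let $e$ be a $\Sigma$-MPLang expression with real coefficients. Then $Q-e$ is unbounded on $k$-coloured graphs. In particular, $e$ does not define $Q$.*

We also recover the consequence for networks [1, Corollary 6.3].

**Corollary 5.3.** *On $k$-coloured graphs, the numerical queries of $\{\mathsf{TrReLU},\mathsf{id}\}$-GNNs form a proper subclass of those of ReLU-GNNs.*

### 5.1 Proof of Proposition 5.2

*The graphs.* For $n\ge1$, the graph $G_n$ consists of a set $R$ of $n$ red nodes, a set $B$ of $n$ blue nodes, and three further nodes $u,v,w$, say red. Its only edges are those given by

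$$N(u)=R,\qquad N(v)=R\cup B,\qquad N(w)=B.$$

```
      ┌── red ──┐   ┌── blue ──┐
  u ──┼── red ──┼ v ┼── blue ──┼── w
      └── red ──┘   └── blue ──┘
```
*Figure 1. The graph $G_3$.*

For an expression $f$ evaluated on $G_n$, put

$$\Delta_n(f):=f(u)+f(w)-f(v).$$

This quantity is linear in $f$.

*What bounded activations can do on $G_n$.* By the grammar, $e$ is a finite linear combination of expressions of the forms $1$, $P_i$, $\sigma(f)$ and $\Diamond f$. An expression of one of the first three forms is bounded independently of the graph, and hence so is its $\Delta_n$. For the last form,

$$\Delta_n(\Diamond f)=\sum_{x\in R}f(x)+\sum_{x\in B}f(x)-\sum_{x\in R\cup B}f(x)=0.$$

So there is a constant $C$ with $|\Delta_n(e)|\le C$ for all $n$.

*What ReLU does on $G_n$.* The values of $\Diamond\,\mathsf{red}-\Diamond\,\mathsf{blue}$ at $u,v,w$ are $n,0,-n$. The values of $Q$ are therefore $n,0,0$, and $\Delta_n(Q)=n$.

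It follows that $\Delta_n(Q-e)\ge n-C$. Hence $|Q-e|\ge(n-C)/3$ at one of $u,v,w$, and this tends to infinity with $n$. ∎

### 5.2 Strict containment

*Proof of Theorem 5.1.* By Lemma 4.1, rational $\Sigma$-MPLang is contained in rational TrReLU-MPLang. By (1), the latter is contained in rational ReLU-MPLang. The query $Q$ belongs to the third language, and by Proposition 5.2 it does not belong to the second. ∎

*Proof of Corollary 5.3.* By (1) and $x=\mathsf{ReLU}(x)-\mathsf{ReLU}(-x)$, each TrReLU or identity layer can be replaced by a ReLU layer of twice the width. The subtraction is absorbed into the next layer, or into the linear output layer. This gives the containment.

A ReLU-GNN computes $Q$ by producing the features $\mathsf{red}$ and $\mathsf{blue}$ in one layer and $Q$ in the next. By Proposition 5.2, no $\{\mathsf{TrReLU},\mathsf{id}\}$-GNN computes $Q$. ∎

### 5.3 Comparison with the earlier proofs

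The proof in [1] works on a three-parameter family of trees. An induction over four node types describes all values by combinations of polynomials and finite-range functions, subject to symmetry conditions [1, Lemma 6.6]. Repeated pigeonhole arguments and a parity argument for polynomials then show that no such combination equals $|r-b|$ [1, Lemma 6.7].

The proof in [2] builds graphs from regular gadgets. It divides a three-dimensional parameter space into sign cells and maintains, on each cell, a vector of polynomials with restricted dependence on the parameters. This yields a Boolean separation, which our argument does not give.

Section 5.1 needs no invariant for nested subexpressions. Because $u,v,w$ share their neighbours within one graph, the values of those subexpressions cancel without being computed.

**Remark 5.4.** The proof in [1] uses trees of unbounded height, whereas every $G_n$ has diameter four. Inexpressibility on trees follows from our result by the standard unravelling. Given a node $x$, take the tree of non-backtracking walks of length at most $d$ from $x$, and colour each walk like its endpoint. By structural induction, an expression with at most $j$ nested $\Diamond$'s has the same value at a walk of length at most $d-j$ as at its endpoint. An expression that agrees with $Q$ on all trees would thus agree with $Q$ on all graphs.

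## 6 Conclusion and Open Problems

The numerical gap between ReLU and bounded activations comes from one linear relation between three neighbourhoods. The same proof applies with ReLU replaced by any $\tau$ for which $\tau(n)+\tau(-n)$ is unbounded over $n\in\mathbb N$, because

$$\Delta_n\bigl(\tau(\Diamond\,\mathsf{red}-\Diamond\,\mathsf{blue})\bigr)=\tau(n)+\tau(-n)-\tau(0).$$

Thus leaky ReLU, ELU, GELU and softplus each define a query that bounded activations cannot approximate with bounded error.

Thresholding discards the magnitudes on which our proof relies. Does the Boolean separation of [2] have a comparably short proof? Does it extend to sigmoid or tanh?

## A The Rationality Assumptions in Section 5

Read literally, [1, Theorem 6.1] allows activations that take irrational values at rational points, and [1, Proposition 6.2] asserts that ReLU-MPLang strictly contains bool-MPLang with real coefficients. We show that under these readings the separation still holds, but the containment is false. Nothing in the main text depends on this appendix.

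*The separation holds for all eventually constant activations.* Proposition 5.2 covers the bounded ones, including $\mathsf{bool}$. The definition also permits a function that is unbounded between its two constant tails. We handle such functions with an observation used in the activation step of [2].

**Proposition A.1.** *For any set $\Sigma$ of eventually constant functions, no $\Sigma$-MPLang expression with real coefficients defines $Q$.*

*Proof.* By symmetry, an expression has five values $(x_u,x_v,x_w,x_R,x_B)$ on $G_n$. We show by induction that each agrees with a polynomial in $n$ for all large $n$. This is clear for $1$, $P_i$ and linear combinations. Aggregation produces

$$(nx_R,\ nx_R+nx_B,\ nx_B,\ x_u+x_v,\ x_v+x_w).$$

Finally, a polynomial $p(n)$ is constant or tends to $\pm\infty$, so $\sigma(p(n))$ is constant for large $n$.

In particular, each expression $\sigma(f)$ is bounded over the family $(G_n)$. This is the only property of activations used in Section 5.1. ∎

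*Containment requires rational values.* Suppose that $\sigma(q)$ is irrational for some $q\in\mathbb Q$, as happens for $\sigma=\sqrt2\cdot\mathsf{bool}$ and $q=1$. Then the rational expression $\sigma(q\cdot1)$ has an irrational value. Rational ReLU-MPLang takes only rational values on coloured graphs. The condition $\sigma(\mathbb Q)\subseteq\mathbb Q$ in Theorem 5.1 is therefore necessary as well as sufficient.

*Containment fails with real coefficients.* We use an alternating Liouville series, a device that [1, Lemma A.2] employs for a different purpose.

**Proposition A.2.** *There is a real $\alpha$ such that no ReLU-MPLang expression defines the numerical query $\mathsf{bool}(\alpha\Diamond\,\mathsf{red}-\Diamond\,\mathsf{blue})$. Hence, with real coefficients, bool-MPLang and ReLU-MPLang are numerically incomparable.*

*Proof.* Put

$$\alpha=\sum_{t\ge1}(-1)^{t+1}2^{-t!},\qquad a_m=2^{m!},\qquad b_m=a_m\sum_{t=1}^m(-1)^{t+1}2^{-t!}.$$

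For $m\ge1$, both $a_m$ and $b_m$ are positive integers. The alternating series estimate gives

$$0<(-1)^m(\alpha a_m-b_m)<a_m^{-m}.$$

Let $S_m$ be the star with a red centre, $a_m$ red leaves and $b_m$ blue leaves. As $m$ increases, the value of the query at the centre alternates between $0$ and $1$.

Call a sequence $(x_m)$ *tame* if there is a real polynomial $p$ such that $x_m-p(a_m)=O(a_m^{-K})$ for every $K$. Constant sequences, $(a_m)$ and $(b_m)$ are tame, and so are sums and products of tame sequences. ReLU also preserves tameness: it is 1-Lipschitz, and $\mathsf{ReLU}(p(a_m))$ equals either $p(a_m)$ for all large $m$ or $0$ for all large $m$.

An expression has three values $(x_m,y_m,z_m)$ on $S_m$, taken at the centre, the red leaves and the blue leaves. Aggregation turns them into $(a_my_m+b_mz_m,\ x_m,\ x_m)$. By induction, all three sequences are tame for every ReLU-MPLang expression.

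A bounded tame sequence has constant $p$ and therefore converges. So the alternating sequence is not tame, which proves the first claim. Incomparability follows from Proposition 5.2. ∎
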